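\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Fix}{\mathrm{Fix}\,}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{A short proof of metastability for the Krasnosel'ski\u{\i}-Mann
iteration with Tikhonov regularization terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Dinis and Pinto on the
metastability of the Krasnosel'ski\u{\i}-Mann iteration with Tikhonov
regularization terms. The sequence is compared with one of its own regularized
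terms, selected by the pigeonhole principle. No projection argument, exact or
approximate, and no resolvent path is needed. The rate obtained never exceeds
the original one, and the number of nested calls to the counterfunction drops
from quartic to quadratic in the inverse of the error.
\end{abstract}

\section{Introduction}

Splitting methods such as the forward-backward and the Douglas-Rachford
algorithms are instances of the Krasnosel'ski\u{\i}-Mann iteration for a
nonexpansive map $T$ on a Hilbert space $H$, and in general they converge only
weakly. Norm convergence can be enforced by shrinking the current point towards
the origin before each step:
\begin{equation}\tag{$\mathsf{T\textup{-}KM}$}\label{TKM}
x_{n+1}=\beta_nx_n+\lambda_n\big(T(\beta_nx_n)-\beta_nx_n\big).
\end{equation}
This scheme was studied by Yao, Zhou and Liou \cite{YZL} and by Bo\c{t},
Csetnek and Meier \cite{BCM}. The main theorem of Dinis and Pinto \cite{DP} is
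a quantitative form of the convergence result in \cite{BCM}. It provides an
explicit and highly uniform rate of metastability for $(x_n)$.

The proofs of such rates that we know follow one of two routes. Both construct
an approximate fixed point $z$ for which $\langle z,z-x_n\rangle$ is eventually
almost nonpositive. The first route goes back to Kohlenbach \cite{K11} (see
also \cite{FLP,P}) and is taken in \cite{DP,DP23,C}. One nearly minimizes the
norm over the approximate fixed points, proves that convex combinations of
approximate fixed points are again approximate fixed points, and deduces an
approximate version of the variational inequality of the metric projection. The
second route, due to Kohlenbach and Leu\c{s}tean \cite{KL}, takes $z$ on
Browder's resolvent path. It needs a rate of metastability for that path and
estimates linking the path to the iteration. It was adapted to the modified
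Halpern iteration in \cite{SK}, whose rates transfer to \eqref{TKM} by
\cite{CKL}, and it was recently applied to a more general scheme by Dumitru and
Leu\c{s}tean \cite{DL}.

We show that neither construction is necessary, because the inner product never
has to be estimated. If $\norm{\beta_nx_n-z}^2$ is expanded in terms of norms
only, then all that is asked of the approximate fixed point $z$ is that its
norm should not be much larger than those of the points $y_n:=\beta_nx_n$. But
the $y_n$ are approximate fixed points themselves, so \emph{we can take for $z$
a late term of $(y_n)$ of almost least norm}. The whole proof consists of this
choice, one elementary lemma on real sequences and the usual estimate of
asymptotic regularity.

The resulting rate (Theorem~\ref{t:main}) is at most that of \cite{DP}
(Corollary~\ref{c:DP}) and does not require $\beta_n>0$. For the error
$\frac1{k+1}$ it iterates a function a number of times of order $(k+1)^2$,
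against $(k+1)^4$ in \cite{K11,KL,DP,C,DL}.

Our three lemmas are variants of known ones, and we prove them in full. The
pigeonhole step is the finite convergence principle for monotone sequences (see
\cite{Tao,K08}). Its closest earlier use is in \cite{K11}, where it is applied
both to distances from sets of approximate fixed points and, following Halpern
\cite{H}, to distances along the resolvent path. What is new here, to the best
of our knowledge, is to apply it to the tails of the iteration itself and to
see that nothing more is then required.

\section{Preliminaries}

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is \emph{nonexpansive},
that is, $\norm{T(x)-T(y)}\le\norm{x-y}$ for all $x,y\in H$. We write $\Fix T$
for its set of fixed points. The inner product enters only through the familiar
identity
\begin{equation}\label{e:id}
\norm{\beta x-z}^2=\beta\norm{x-z}^2+(1-\beta)\big(\norm{z}^2-\beta\norm{x}^2\big)
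\qquad(x,z\in H,\ \beta\in[0,1]),
\end{equation}
in which both sides equal $\beta^2\norm{x}^2-2\beta\langle x,z\rangle+\norm{z}^2$.

The underlying convergence result is the following. We do not use it; it is
recovered in Corollary~\ref{c:BCM}.

\begin{theorem}[{\cite[Theorem~3]{BCM}}]\label{t:BCM}
Suppose that $\Fix T\neq\emptyset$ and that $(\beta_n),(\lambda_n)\subset(0,1]$
satisfy
\[
\lim\beta_n=1,\quad \sum(1-\beta_n)=\infty,\quad
\sum|\beta_n-\beta_{n-1}|<\infty,\quad \liminf\lambda_n>0,\quad
\sum|\lambda_n-\lambda_{n-1}|<\infty.
\]
Then, for every $x_0\in H$, the sequence \eqref{TKM} converges in norm to the
fixed point of $T$ of least norm.
\end{theorem}

A function $f:\N\to\N$ is called \emph{monotone} if it is nondecreasing. Its
$r$-th iterate is denoted by $f^{(r)}$. For monotone $f$, the sequence
$(f^{(r)}(0))_r$ is nondecreasing. A \emph{rate of metastability} for $(x_n)$
is a functional $\Phi$ such that, for every $k\in\N$ and every monotone
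$f:\N\to\N$ (the counterfunction),
\[
\exists n\le\Phi(k,f)\ \forall i,j\in[n,f(n)]\
\Big(\norm{x_i-x_j}\le\frac1{k+1}\Big).
\]
An arbitrary $f$ is handled by passing to $n\mapsto\max_{i\le n}f(i)$.

We need one fact about real sequences. It is a finite form of Xu's lemma
\cite{Xu}; compare \cite[Lemma~5.2]{KL} and \cite[Lemma~14]{P}.

\begin{lemma}\label{l:rec}
Let $(\beta_n)\subset[0,1]$ and $D:\N\to\N$ satisfy
$\sum_{i=1}^{D(k)}(1-\beta_i)\ge k$ for all $k\in\N$. For $m\in\N$ and $K\ge1$
put
\[
\Delta(m,K):=D(m+\lceil\ln K\rceil)+1.
\]
Let $n\ge\Delta(m,K)$, and let $c,d,s_i,e_i$ $(i\ge1)$ be nonnegative reals such
that all $s_i\le d$ and
\[
s_{i+1}\le\beta_is_i+(1-\beta_i)c+e_i\qquad\text{for } m<i<n.
\]
Then $s_n\le\dfrac dK+c+\displaystyle\sum_{m<i<n}e_i$.
\end{lemma}

\begin{proof}
We have $\sum_{i=1}^{n-1}(1-\beta_i)\ge m+\ln K$, and each term lies in
$[0,1]$. Hence $n>m$ and $\sum_{m<i<n}(1-\beta_i)\ge\ln K$. As
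$\beta_i\le\exp(\beta_i-1)$, this gives $\prod_{m<i<n}\beta_i\le1/K$. Iterating
$s_{i+1}-c\le\beta_i(s_i-c)+e_i$, we obtain
\[
s_n-c\le(s_{m+1}-c)\prod_{m<i<n}\beta_i+\sum_{m<i<n}e_i
\le\frac dK+\sum_{m<i<n}e_i.\qedhere
\]
\end{proof}

\section{Quantitative results}

Let $(x_n)$ be given by \eqref{TKM}, with $(\beta_n),(\lambda_n)\subset[0,1]$.
Fix $p\in\Fix T$ and a positive integer $N\ge\max\{\norm{x_0-p},\norm p\}$. The
hypotheses of \cite{DP} involve a positive integer $\ell$ and monotone
functions $b,D,B,L:\N\to\N$ and $h:\N\to\N\setminus\{0\}$. With the original
numbering, they state that for all $k,n\in\N$:
\begin{enumerate}[($Q_1$)]
\item $\beta_n\ge\frac1{h(n)}$;
\item $1-\beta_n\le\frac1{k+1}$ whenever $n\ge b(k)$;
\item $\sum_{i=1}^{D(k)}(1-\beta_i)\ge k$;
\item $\sum_{i=B(k)+1}^{B(k)+n}|\beta_i-\beta_{i-1}|\le\frac1{k+1}$;
\item $\lambda_n\ge\frac1\ell$;
\item $\sum_{i=L(k)+1}^{L(k)+n}|\lambda_i-\lambda_{i-1}|\le\frac1{k+1}$.
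\end{enumerate}
We assume only $(Q_2)$--$(Q_6)$. Let $\Delta$ be as in Lemma~\ref{l:rec}, and
write
\[
y_n:=\beta_nx_n,\qquad T_n:=(1-\lambda_n)\Id+\lambda_nT.
\]
Each $T_n$ is nonexpansive, and $x_{n+1}=T_n(y_n)$. The next two lemmas follow
the standard computations of \cite{BCM,DP,CL}.

\begin{lemma}\label{l:bound}
Any two of the points $0,x_n,y_n,T(y_n)$ $(n\in\N)$ are at distance at most $2N$.
\end{lemma}

\begin{proof}
The closed ball of centre $p$ and radius $N$ is convex, contains $0$ and $x_0$,
and is mapped into itself by $T$. By induction it contains all these points.
\end{proof}

\begin{lemma}\label{l:ar}
For all $k\in\N$ and $n\ge\nu(k)$ we have $\norm{T(y_n)-y_n}\le\frac1{k+1}$,
where
\[
\nu(k):=\max\big\{b(4K-1),\ \Delta\big(\max\{B(12K-1),L(12K-1)\},12K\big)\big\},
\qquad K:=N\ell(k+1).
\]
\end{lemma}

\begin{proof}
For $i\ge1$, by Lemma~\ref{l:bound},
\begin{align*}
\norm{x_{i+1}-x_i}
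&\le\norm{T_i(y_i)-T_i(y_{i-1})}+\norm{T_i(y_{i-1})-T_{i-1}(y_{i-1})}\\
&\le\norm{\beta_ix_i-\beta_{i-1}x_{i-1}}
  +|\lambda_i-\lambda_{i-1}|\norm{T(y_{i-1})-y_{i-1}}\\
&\le\beta_i\norm{x_i-x_{i-1}}+2N|\beta_i-\beta_{i-1}|+2N|\lambda_i-\lambda_{i-1}|.
\end{align*}
Let $n\ge\nu(k)$. Apply Lemma~\ref{l:rec} at the index $n+1$, with
$s_i=\norm{x_i-x_{i-1}}$, $c=0$ and $d=2N$. Together with $(Q_4)$ and $(Q_6)$,
it gives $\norm{x_{n+1}-x_n}\le3\cdot\frac{2N}{12K}=\frac N{2K}$. Since
$x_{n+1}-y_n=\lambda_n(T(y_n)-y_n)$, conditions $(Q_5)$ and $(Q_2)$ yield
\[
\norm{T(y_n)-y_n}\le\ell\big(\norm{x_{n+1}-x_n}+(1-\beta_n)\norm{x_n}\big)
\le\ell\Big(\frac N{2K}+\frac{2N}{4K}\Big)=\frac1{k+1}.\qedhere
\]
\end{proof}

Metastability now follows directly.

\begin{theorem}\label{t:main}
Let $T:H\to H$ be nonexpansive, and let $(x_n)$ be given by \eqref{TKM} with
$(\beta_n),(\lambda_n)\subset[0,1]$. Suppose that $(Q_2)$--$(Q_6)$ hold with a
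positive integer $\ell$ and monotone $b,D,B,L$, and that the positive integer
$N$ satisfies $N\ge\max\{\norm{x_0-p},\norm p\}$ for some $p\in\Fix T$. Then,
for every $k\in\N$ and every monotone $f:\N\to\N$,
\[
\exists n\le\Phi(k,f)\ \forall i,j\in[n,f(n)]\
\Big(\norm{x_i-x_j}\le\frac1{k+1}\Big),
\]
where $\Phi(k,f):=\rho\big(F^{(R)}(0)\big)$ and, with $\Delta$ and $\nu$ from
Lemmas~\ref{l:rec} and~\ref{l:ar},
\[
R:=48N^2(k+1)^2,\qquad \rho(m):=\Delta(\nu(m),R),\qquad
F(m):=48N(k+1)^2f(\rho(m)).
\]
\end{theorem}

\begin{proof}
The functions $\nu$, $\rho$ and $F$ are monotone. Put
\[
\varepsilon:=\frac1{12(k+1)^2}=\frac{4N^2}R,\qquad
a(m):=\inf_{i\ge\nu(m)}\norm{y_i}^2\in[0,4N^2].
\]
The $R+1$ differences $a(F^{(r+1)}(0))-a(F^{(r)}(0))$, for $0\le r\le R$, add up
to at most $4N^2=R\varepsilon$, so one of them is less than $\varepsilon$. Thus
there is $m\le F^{(R)}(0)$ with $a(F(m))<a(m)+\varepsilon$. Choose
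$t\ge\nu(F(m))$ with $\norm{y_t}^2<a(m)+\varepsilon$, and let $z:=y_t$. By
Lemma~\ref{l:ar}, and because $\norm{y_i}^2\le\beta_i\norm{x_i}^2$,
\begin{equation}\label{e:z}
\norm{T(z)-z}\le\frac1{F(m)+1}\qquad\text{and}\qquad
\norm z^2-\beta_i\norm{x_i}^2\le\varepsilon\quad\text{for all } i\ge\nu(m).
\end{equation}

For every $i$ we have
\[
\norm{x_{i+1}-z}\le\norm{T_i(y_i)-T_i(z)}+\norm{T_i(z)-z}
\le\norm{y_i-z}+\norm{T(z)-z}.
\]
As $\norm{x_{i+1}-z}+\norm{y_i-z}\le4N$, it follows that
$\norm{x_{i+1}-z}^2-\norm{y_i-z}^2\le4N\norm{T(z)-z}$. By \eqref{e:id},
\begin{equation}\label{e:step}
\norm{x_{i+1}-z}^2\le\beta_i\norm{x_i-z}^2
+(1-\beta_i)\big(\norm z^2-\beta_i\norm{x_i}^2\big)+4N\norm{T(z)-z}.
\end{equation}

Let $n:=\rho(m)=\Delta(\nu(m),R)$, so that $n\le\Phi(k,f)$ and
$F(m)=4Nf(n)/\varepsilon$. By \eqref{e:z} and \eqref{e:step}, Lemma~\ref{l:rec}
applies with $s_i=\norm{x_i-z}^2$, $c=\varepsilon$, $d=4N^2$ and
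$e_i=4N/(F(m)+1)$. For every $i\in[n,f(n)]$ it gives
\[
\norm{x_i-z}^2\le\frac{4N^2}R+\varepsilon+\frac{4Nf(n)}{F(m)+1}
\le3\varepsilon=\frac1{4(k+1)^2}.
\]
Hence $\norm{x_i-x_j}\le\norm{x_i-z}+\norm{x_j-z}\le\frac1{k+1}$ for all
$i,j\in[n,f(n)]$.
\end{proof}

\begin{remark}
The infima are only a convenience. The same proof works with minima over the
indices $i\le\max\{\nu(F^{(R+1)}(0)),f(\Phi(k,f))\}$, so $z$ is selected from an
explicit finite list of points.
\end{remark}

We now check that the main theorem of \cite{DP} follows with its original bound
$\mu$. Unfolding the definitions given there,\footnote{In the notation of
\cite{DP}, $\mu(k,f)=\sigma(\widetilde k,\max\{\psi(12(\widetilde k+1)-1,
\widetilde f),n_1\})$. This is the bound established by the proof there. In the
preprint, the statement misprints the first argument of $\sigma$ and omits a
parenthesis.} and keeping our $\Delta$ and $R$, that bound is
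\[
\mu(k,f)=\bar\rho\Big(w\big(\check g^{(64R^2)}(0)\big)\Big),
\]
where $w(m):=48N(m+1)^2$, $\check g(m):=\max\{g(w(m)),w(m)\}$ and, writing
$K:=N\ell(m+1)$,
\begin{align*}
\nu_2(m)&:=\max\big\{b(4K-1),\ \Delta\big(\max\{B(24K-1),L(60K-1)\},12K\big)\big\},\\
\bar\rho(m)&:=\Delta\big(\max\{\nu_2(m),\,b(216N^2(k+1)^2-1)\},\ 108N^2(k+1)^2\big),\\
g(m)&:=12(10N+1)(k+1)^2\big(f(\bar\rho(m))+1\big)\,h\big(f(\bar\rho(m))\big)-1.
\end{align*}

\begin{corollary}\label{c:DP}
Under the hypotheses of Theorem~\ref{t:main}, and for any
$h:\N\to\N\setminus\{0\}$, we have $\Phi(k,f)\le\mu(k,f)$ for all $k$ and all
monotone $f$. In particular, under $(Q_1)$--$(Q_6)$, $\mu$ is a rate of
metastability for $(x_n)$, which is the main theorem of \cite{DP}.
\end{corollary}

\begin{proof}
Since $B,L,D,f$ are monotone and $h\ge1$, the formulas give in turn
$\nu\le\nu_2$, $\rho\le\bar\rho$ and $F\le g$. Therefore
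$F(m)\le F(w(m))\le\check g(m)$ for all $m$. As $F$ is monotone, induction
gives $F^{(r)}(0)\le\check g^{(r)}(0)$ for all $r$. Thus
$F^{(R)}(0)\le F^{(64R^2)}(0)\le w(\check g^{(64R^2)}(0))$. It remains to apply
the monotone function $\rho$ and to use $\rho\le\bar\rho$.
\end{proof}

The identity \eqref{e:id} also determines the limit.

\begin{corollary}\label{c:BCM}
Theorem~\ref{t:BCM} holds.
\end{corollary}

\begin{proof}
Its hypotheses provide $N$, $\ell$ and monotone $b,D,B,L$ as in
Theorem~\ref{t:main}. If $(x_n)$ were not Cauchy, there would be $k$ and a
monotone $f$ such that every interval $[n,f(n)]$ contains $i,j$ with
$\norm{x_i-x_j}>\frac1{k+1}$, contrary to that theorem. So $(x_n)$ has a limit
$x$. Then $y_n\to x$ as well, and $T(x)=x$ by Lemma~\ref{l:ar}.

Let $q\in\Fix T$. From $\norm{x_{i+1}-q}\le\norm{y_i-q}$ and \eqref{e:id} we get
\[
(1-\beta_i)\big(\norm{x_i-q}^2+\beta_i\norm{x_i}^2-\norm q^2\big)
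\le\norm{x_i-q}^2-\norm{x_{i+1}-q}^2.
\]
The right-hand side has bounded partial sums, while $\sum(1-\beta_i)=\infty$.
The second factor on the left therefore cannot have a positive limit, that is,
$\norm{x-q}^2+\norm x^2\le\norm q^2$. Hence $x$ is the unique fixed point of
least norm.
\end{proof}

\begin{remark}
The corollaries in \cite{DP} on averaged maps and on the regularized
forward-backward and Douglas-Rachford algorithms use the main theorem there
only through its statement. They therefore remain valid with $\Phi$ in place of
$\mu$.
\end{remark}

\end{document}
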